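\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\softmax}{softmax}
\allowdisplaybreaks

\title{Instance-Reweighted Adversarial Training Hides Robust Error:\\ Exact Laws and Optimal Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Instance-reweighted adversarial training (AT) greatly improves accuracy against the attack used in training, yet most of the improvement disappears under stronger attacks. In this paper, we determine exactly how much robust error a reweighted model can hide. Consider $K\ge3$ classes and the KL-regularized weights of Sow et al.\ (2023) with regularization parameter $r$. If a model is stationary with respect to recalibration of its outputs, its true robust error is at most $1+(K-1)^{1/r}$ times the error found by an exact maximizer of the cross-entropy. For uniform weights the factor is $2$. An approximate version holds for optimally trained ReLU networks of all but a bounded number of sizes. The factor is tight already for linear classifiers in the plane, and the loss of robustness there is real. We find the exact factor for a general class of monotone loss-based weights, and show that the optimal weights are precisely those that stop growing at loss $\log2$. The effect is not confined to worst-case data. For every generic smooth, well-specified problem, KL reweighting leaves the true robust error unchanged to first order in the attack radius. With three classes, in any norm, it can only lower the first-order error that the attack reports.
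\end{abstract}

\section{Introduction}
Adversarial training (AT) \citep{madry} fits a network to perturbed examples that approximately maximize the cross-entropy loss. Since robust fitting needs much model capacity, instance-reweighted methods \citep{gairat,mail,wmmr} spend that capacity unevenly and give vulnerable examples larger weights. \citet{sow} derived such weights from a principle. Their method, DONE, solves a distributionally robust optimization (DRO) problem with a KL regularizer, and an example with adversarial loss $\ell$ receives a weight proportional to $e^{\ell/r}$.

The gains of these methods depend strongly on the attack used to measure them. On CIFAR10, \citet{sow} report that DONE raises the accuracy against projected gradient descent (PGD) from about $49\%$ to about $58\%$. Against AutoAttack \citep{croce}, both AT and DONE stay between $44\%$ and $46\%$. The same pattern was found for heuristic weights \citep{hitaj,gao}. One might blame PGD for solving its maximization problem poorly. It is also possible that the objective itself is responsible, in which case no better solver would help. This leads to our first question:

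\textit{If training succeeds and the attack maximizes the loss exactly, how much of the true robust error can the attack miss, and how does this depend on the weights?}

\noindent An answer would also bear on the question that \citet{sow} started from, namely how the weights should be chosen. Convergence of an algorithm does not tell us whether its objective leads to a robust classifier. Our second question is therefore:

\textit{Which weights give the best guarantee on the true robust error?}

\noindent We answer both questions with exact constants.

\subsection{Our Contributions}
\textbf{(An exact law for hidden robust error)}~
We attach an explicit factor $\Lambda$ to each monotone loss-based weighting rule. For DONE it is $1+(K-1)^{1/r}$. The true error is at most $\Lambda$ times the reported error at every point that is stationary under recalibration of the outputs (Theorem~\ref{thm:upper}). This covers inexact attacks as well. An approximate version holds for optimally trained ReLU networks of almost every size, with no assumption on the data (Theorem~\ref{thm:net}). The factor is tight (Theorem~\ref{thm:lower}). With ten classes and $r=0.1$, the unique optimal linear model can have accuracy above $99.99\%$ against the exact attack and true robust accuracy below $0.01\%$, on data where uniform weights give true robust accuracy above $99.99\%$.

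\noindent\textbf{(A characterization of the optimal weights)}~
No rule in our class has a factor below $2$. The rules with factor $2$ are exactly those that are constant beyond loss $\log2$ (Corollary~\ref{cor:opt}). Clipping the DONE weights at this point restores the optimal factor for all $K$ and $r$.

\noindent\textbf{(The effect on typical data)}~
For generic smooth, well-specified problems we compute both errors to first order in the radius (Theorem~\ref{thm:first}). Only the reported error depends on $r$. For three classes it is monotone in $r$, whatever the distribution and the norm (Proposition~\ref{prop:mono}). For symmetric Gaussian mixtures at a fixed radius, reweighting does not change a single prediction, yet it shrinks the effective attack radius by a factor that tends to $\sqrt{K/(2K-2)}$ (Theorem~\ref{thm:gauss}).

\subsection{Related Work}
\textbf{Evaluation of instance-reweighted AT.}
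\citet{hitaj} showed that rescaling the logits removes much of the gain of geometry-aware reweighting. \citet{gao} observed that reweighted models do worse on attacks not used in training, and a recent preprint \citep{only} argues that reweighting helps only against the training attack. The sensitivity of cross-entropy attacks to the logit scale is documented by \citet{croce}, \citet{tian} and \citet{wu}. \citet{robey} showed that even an exact maximizer of the cross-entropy can miss an adversarial example, and proposed a margin attack. Thus the failure mode is known. To our knowledge, its size at the solutions of reweighted training has not been determined before.

\noindent\textbf{Reweighting without an adversary.}
\citet{hu} showed that DRO often yields the same classifier as ordinary training, and \citet{doro} showed that it is sensitive to outliers. KL-regularized DRO is tilted risk minimization \citep{term}. Applied to the cross-entropy it gives an $\alpha$-loss, whose minimizer is known to be a tempered posterior \citep{sypherd}. Tempering does not change clean predictions. Our results describe what it does once an attack is guided by the predicted probabilities.

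\noindent\textbf{Adversarial surrogate losses.}
\citet{meunier} proved that convex losses are not adversarially consistent. For two classes, \citet{fnw} characterized the consistent losses and \citet{frank} gave surrogate risk bounds. The gap studied here is absent in that setting, because with two classes an exact attack misses nothing. The relation between adversarial error and a weighted perimeter, which appears in Theorem~\ref{thm:first}, is developed by \citet{bungert} and \citet{stinson}.

\noindent\textbf{Calibration from loss minimization.}
\citet{blasiok1} showed that a predictor is calibrated if post-processing cannot improve its loss. \citet{blasiok2} used the fact that a few extra units can help significantly at only a bounded number of network sizes. We borrow both ideas. In our setting, post-processing also moves the attack, and the quantity to be bounded depends on points that the attack never visits.

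\section{Preliminary on AT}
\textbf{Traditional AT.}
Let $(X,Y)$ be a random example in $\R^d\times\{1,\dots,K\}$. Its law may be a population or an empirical distribution. A model is a continuous logit map $f:\R^d\to\R^K$ with probabilities $p(x)=\softmax(f(x))$. The loss is $\ell(z,y)=-\log\softmax(z)_y$. Let $B(x)$ be the closed ball of radius $\epsilon$ around $x$ in a given norm. Traditional AT minimizes the expectation of
\[
L_f(x,y)=\max_{x'\in B(x)}\ell(f(x'),y).
\]

\noindent\textbf{Instance Reweighted AT.}
A \emph{weighting rule} is a nondecreasing function $w:[0,\infty)\to[1,\infty)$ such that $w(0)=1$ and $\log w$ is Lipschitz. Multiplying the gradient of each example by $w(L_f)$ amounts to minimizing
\begin{equation}\label{eq:J}
J(f)=\E\,\varphi\big(L_f(X,Y)\big),\qquad \varphi(t)=\int_0^t w(u)\,du .
\end{equation}
Traditional AT is $w\equiv1$. When the attack maximizes the training loss, the objective of DONE is $r\log\E\exp(L_f/r)$. It is an increasing function of \eqref{eq:J} with $w(t)=e^{t/r}$. We call this the \emph{KL rule} and let $r=\infty$ stand for uniform weights. We study the objective itself, without the barrier smoothing that \citet{sow} use to optimize it.

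\noindent\textbf{True and Reported Error.}
We say that $f$ \emph{errs} at $(x',y)$ if $f_y(x')\le\max_{j\ne y}f_j(x')$. This implies $p_y(x')\le1/2$, that is, a loss of at least $\log2$. An \emph{attack} $A$ is a possibly randomized map from $(X,Y)$ to a point $X'\in B(X)$. It is \emph{$\Gamma$-accurate} if $\ell(f(X'),Y)\ge L_f(X,Y)-\Gamma$ almost surely, and \emph{exact} if $\Gamma=0$. The true and the reported robust errors are
\[
\Err(f)=\Prob\big(f\text{ errs at }(x',Y)\text{ for some }x'\in B(X)\big),\qquad
\Err_A(f)=\Prob\big(f\text{ errs at }(X',Y)\big).
\]

\section{Hidden Robust Error in Instance Reweighted AT}
\subsection{The Inflation Factor}
Fix a rule $w$ and $0\le\Gamma<\log2$. Let $q_\Gamma=e^\Gamma/2$ and $\nu(q)=q/w(-\log q)$, with $\nu(0)=0$. The function $\nu$ is continuous and increasing on $[0,1]$. We define the \emph{inflation factor}
\begin{equation}\label{eq:Lambda}
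\Lambda_\Gamma=1+\frac{\nu(q_\Gamma)}{m_\Gamma},\qquad
m_\Gamma=\min\Big\{\sum_{j=2}^K\nu(p_j):\ p_j\ge0,\ \sum_{j=2}^Kp_j=1-q_\Gamma\Big\}.
\end{equation}
For the KL rule, $\nu(q)=q^{1+1/r}$ is convex, so the minimum is attained at equal $p_j$. Hence
\begin{equation}\label{eq:KL}
\Lambda_\Gamma=1+(K-1)^{1/r}\Big(\frac{e^\Gamma}{2-e^\Gamma}\Big)^{1+1/r},\qquad \Lambda_0=1+(K-1)^{1/r}.
\end{equation}

For an arbitrary model the reported error can be zero while the true error is one, so a bound must use the fact that the model was trained. Write $p=p(X')$ for the prediction on the attacked example. We call $(f,A)$ \emph{output-stationary} if $\E\,w(-\log p_Y)<\infty$ and
\begin{equation}\label{eq:stat}
\E\big[w(-\log p_Y)\,\langle e_Y-p,\,V(p)\rangle\big]=0\quad\text{for every bounded measurable $\R^K$-valued }V.
\end{equation}
The left side is minus the derivative of the weighted loss on the attacked examples when the logits move in the direction $V(p)$. So \eqref{eq:stat} says that recalibrating the outputs does not help to first order. It places no condition on the features or the capacity of the model.

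\begin{theorem}\label{thm:upper}
Suppose that $A$ is $\Gamma$-accurate and $(f,A)$ is output-stationary. Then
\[
\Err_A(f)\le\Err(f)\le\Lambda_\Gamma\,\Err_A(f).
\]
\end{theorem}

The constant has a simple meaning. Condition \eqref{eq:stat} makes $\Prob(Y=y\mid p)$ proportional to $\nu(p_y)$. Under the KL rule, the prediction $(\frac12,\frac1{2(K-1)},\dots,\frac1{2(K-1)})$ is therefore correct with odds $(K-1)^{1/r}$ to one. Its loss on the correct label is $\log2$, the same as that of the erring prediction $(\frac12,\frac12,0,\dots,0)$. Such underconfident points act as decoys that draw the attack away from true adversarial examples.

The next result replaces \eqref{eq:stat} by near-optimality among networks of limited capacity. Let $\mathcal N_s$ be the set of feedforward ReLU networks with at most $s$ hidden units, with skip connections and arbitrary real weights. Put $J_s^*=\inf_{f\in\mathcal N_s}J(f)$. Call $x'\in B(X)$ a \emph{$\gamma$-maximizer} if $\ell(f(x'),Y)\ge L_f(X,Y)-\gamma$. Let $\Err_\gamma(f)$ be the probability that $f$ errs at some $\gamma$-maximizer.

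\begin{theorem}\label{thm:net}
For every $K$, every rule $w$ and every $\gamma\in(0,1)$, there are $N\in\mathbb N$ and $\xi>0$ such that the following holds for all dimensions, distributions, norms, radii, sizes $s,k\ge0$ and $f\in\mathcal N_s$.
\begin{enumerate}
\item[(a)] If $J(f)\le J^*_{s+N}+\xi$, then $\Err(f)\le\Lambda_0\Err_\gamma(f)+\gamma$.
\item[(b)] If $J(f)\le J^*_{s+k+N}+\xi$, then $\Err(f)\le\Lambda_0\Err(h)+\gamma$ for every $h\in\mathcal N_k$.
\end{enumerate}
Moreover, for all but at most $2(k+N)\varphi(\log K)/\xi$ sizes $s$, every $f\in\mathcal N_s$ with $J(f)\le J_s^*+\xi/2$ satisfies both hypotheses.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:upper}. Part (b) shows that the same factor bounds the true error of the trained network in terms of that of the best network of size $k$.

\subsection{Tightness of the Factor}
Below, PGD means projected sign-gradient ascent started at the clean input and run until it stops moving. We identify models that have the same probabilities.

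\begin{theorem}\label{thm:lower}
Let $K\ge3$, let $w$ be any rule, and let $0\le\Gamma<\log2$ and $\kappa\in(0,1)$. For $\ell_\infty$ attacks in $\R^2$, there are a finitely supported distribution and an affine model $f$ such that the PGD attack $A$ is $\Gamma$-accurate, $(f,A)$ is output-stationary, and
\[
\Err(f)\ge1-\kappa,\qquad \Err_A(f)\le1/\Lambda_\Gamma+\kappa .
\]
A constant model has true error at most $1/\Lambda_\Gamma+\kappa$. When $\Gamma=0$, the following also hold.
\begin{enumerate}
\item[(a)] The loss of every example has a unique maximizer, and $\Err_\gamma(f)\le1/\Lambda_0+\kappa$ for all small $\gamma$.
\item[(b)] The model $f$ minimizes $J$ over all models, and it is the only affine minimizer.
\item[(c)] If $\Lambda_0>2$, every minimizer of traditional AT, over any class that contains the constant models, has true error at most $1/\Lambda_0+\kappa$.
\end{enumerate}
\end{theorem}

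The proof is in Appendix~\ref{app:lower}. It follows that the factor cannot be lowered in Theorem~\ref{thm:upper} or in either part of Theorem~\ref{thm:net}. For $\Gamma=0$ the training problem is convex, it is solved exactly, and PGD finds the global maximum of the loss. The failure is caused by the weights alone.

\subsection{Optimal Instance Weights}
Since $\Lambda_\Gamma$ is the exact worst-case factor, we can use it to compare rules.

\begin{corollary}\label{cor:opt}
Let $K\ge3$. Every rule has $\Lambda_\Gamma\ge2/(2-e^\Gamma)$, with equality if and only if $w$ is constant on $[\log2-\Gamma,\infty)$. In particular, the clipped KL rule
\[
w(t)=\exp\big(\min\{t,\log2\}/r\big)
\]
has the optimal factor $\Lambda_0=2$ for all $K$ and $r$. Moreover, if a model class contains some $h$ with $L_h\le\log2-\Delta$ almost surely, where $\Delta>0$, then every minimizer $f$ of the clipped objective over that class has $\Err(f)\le e^{-\Delta/r}$.
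\end{corollary}

An example with $L_f<\log2$ is certainly robust. Corollary~\ref{cor:opt} says that such examples may be down-weighted freely, while all other examples must receive the same weight. Its last statement shows that clipping keeps the real benefit of a small $r$, which is to drive the error down when the class can fit every example.

\subsection{The Effect on Typical Distributions}
Theorem~\ref{thm:lower} uses specially built data, which are very imbalanced when $\Lambda_\Gamma$ is large. We now turn to ordinary data. Let $X$ have a continuous, compactly supported density $\varrho$. Let the posterior be $\eta=\softmax(g)$ with $g=W^*\psi$, where $\psi$ is any $C^1$ feature map. We train the linear head $W$ of the model $W\psi$. Every positive $C^1$ posterior has this form for suitable features.

For $a\ne b$, let $S_{ab}$ be the set of points in the support of $\varrho$ where $g_a=g_b=\max_jg_j$, and let $n_{ab}=\nabla(g_a-g_b)$. Let $\omega_{ab}$ be the measure on $S_{ab}$ with density $\varrho\,\eta_a/\|n_{ab}\|_2$ with respect to surface measure. For $r\in(0,\infty]$ put $\beta=1/(1+1/r)$ and
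\[
u_a=\sum_{j\ne a}\softmax(\beta g)_j\,n_{aj},\qquad \zeta_a=\operatorname*{arg\,max}_{\|\zeta\|\le1}\,\langle u_a,\zeta\rangle .
\]
With $\|\cdot\|_*$ denoting the dual norm, define the following sums over ordered pairs:
\[
P=\sum_{a\ne b}\int\|n_{ab}\|_*\,d\omega_{ab},\qquad P_r=\sum_{a\ne b}\int\langle n_{ab},\zeta_a\rangle\,d\omega_{ab}\ \le\ P .
\]

\begin{theorem}\label{thm:first}
Fix $r\in(0,\infty]$ and suppose that the nondegeneracy conditions of Assumption~\ref{ass:gen} (stated in Appendix~\ref{app:first}) hold. Let $f_\epsilon$ minimize the KL objective at radius $\epsilon$ over the models $W\psi$, let $A$ be an exact attack, and let $R_0$ be the clean Bayes error. Then, as $\epsilon\to0$,
\[
\Err(f_\epsilon)=R_0+\epsilon P+o(\epsilon),\qquad \Err_A(f_\epsilon)=R_0+\epsilon P_r+o(\epsilon).
\]
\end{theorem}

The coefficient $P$ does not depend on $r$. To first order, reweighting acts only on the reported error. It does so by mixing irrelevant classes into the attack direction.

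\begin{proposition}\label{prop:mono}
Over the values of $r$ for which Assumption~\ref{ass:gen} holds, we have the following.
\begin{enumerate}
\item[(a)] If $K=2$, then $P_r=P$.
\item[(b)] If $K=3$, then $P_r$ is nondecreasing in $r$ for every norm. For the $\ell_2$ norm it is strictly increasing, unless $\nabla g_1,\nabla g_2,\nabla g_3$ are affinely dependent $\omega_{ab}$-almost everywhere for all $a\ne b$.
\item[(c)] For the $\ell_2$ norm and any $K$, suppose that $\nabla g_1,\dots,\nabla g_K$ are pairwise equidistant at each point of the decision boundary. Then $P_r$ is nondecreasing in $r$, and $P_r\to c_KP$ as $r\to0$, where $c_K=\sqrt{K/(2K-2)}$.
\end{enumerate}
\end{proposition}

The same constant appears at a fixed radius for balanced Gaussian data.

\begin{theorem}\label{thm:gauss}
Let $Y$ be uniform and $X\mid Y\sim N(\mu e_Y,\sigma^2I_K)$. Consider exact $\ell_2$ attacks of radius $\epsilon<\mu/\sqrt2$. Let $R(t)=\Prob(X_Y-\max_{j\ne Y}X_j\le\sqrt2\,t)$ be the true error of the nearest-mean classifier at radius $t$. For every $r\in(0,\infty]$, the KL objective has a unique affine minimizer $f_r$, and it predicts the nearest mean. Thus $\Err(f_r)=R(\epsilon)$ for all $r$, whereas
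\[
\lim_{r\to0}\Err_A(f_r)=R(c_K\epsilon).
\]
In contrast, for each $t<\epsilon$, uniform weights give $\Err_A(f_\infty)\ge R(t)$ once $\sigma$ is small enough.
\end{theorem}

The proofs are in Appendices~\ref{app:first} and~\ref{app:gauss}.

\section{Comparison with Published Experiments}
We ran no new experiments. Theorem~\ref{thm:first} suggests measuring the share of the drop in accuracy that the training attack detects, which corresponds to $P_r/P$. Table~\ref{tab} computes this share from the balanced CIFAR10 results of \citet{sow}, with AutoAttack standing in for the true robust accuracy.

\begin{table}[h]
\centering\small
\caption{Accuracies from Table 1 of \citet{sow}. The last column is $(\text{Clean}-\text{PGD})/(\text{Clean}-\text{AutoAttack})$.}\label{tab}
\begin{tabular}{c|ccc|c}
\toprule
Method & Clean & PGD & AutoAttack & Detected share\\
\midrule
AT & 82.10 & 49.29 & 45.22 & 0.89\\
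DONE-GD & 82.91 & 57.65 & 45.58 & 0.68\\
DONE-PGD & 81.68 & 58.71 & 44.41 & 0.62\\
DONE-ADAM & 82.25 & 58.51 & 44.20 & 0.62\\
\bottomrule
\end{tabular}
\end{table}

Clean accuracy and AutoAttack accuracy barely move, while the detected share falls. This is the pattern of Theorems~\ref{thm:first} and~\ref{thm:gauss}, and its size is comparable to $c_{10}\approx0.75$. The comparison is only indicative, because these networks are not known to satisfy our hypotheses and the attacks use the $\ell_\infty$ norm. Along the training schedule $r=10,\,1,\,0.1$ of \citet{sow}, the worst-case factor $\Lambda_0$ in \eqref{eq:KL} is about $2.25$, $10$ and $3.5\cdot10^9$.

\section{Conclusions}
We determined the exact factor by which a model trained with instance weights can understate its robust error, and showed that the same factor governs its distance from the best achievable robust error. For KL weights it is exponential in $1/r$. It is smallest exactly when the weights stop growing at loss $\log2$. On smooth, well-specified problems, KL reweighting changes only the reported error to first order. Our results do not exclude real gains for particular misspecified models, and \citet{sow} do report modest AutoAttack gains on SVHN and STL10. For $K\ge4$ we proved monotonicity of $P_r$ only in the equidistant Euclidean case. The clipped rule remains to be tested in practice.

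\newpage
\appendix
\noindent\textbf{\Large Supplementary Material}
\medskip

\noindent All proofs are collected below.

\noindent$\bullet$ Appendix~\ref{app:upper}: the upper bounds (Theorems~\ref{thm:upper} and~\ref{thm:net}).

\noindent$\bullet$ Appendix~\ref{app:lower}: tightness and the optimal weights (Theorem~\ref{thm:lower} and Corollary~\ref{cor:opt}).

\noindent$\bullet$ Appendix~\ref{app:first}: the first-order law (Theorem~\ref{thm:first} and Proposition~\ref{prop:mono}).

\noindent$\bullet$ Appendix~\ref{app:gauss}: Gaussian mixtures (Theorem~\ref{thm:gauss}).

\section{Analysis of the Upper Bounds}\label{app:upper}
Both proofs move the logits in a direction that favors one class $a$. This direction gains one unit of weighted loss on each underconfident example of class $a$, and loses at most $\Lambda_\Gamma-1$ units on any other example, however large its weight.

\subsection{Supporting Lemma}
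For a class $a$ and a probability vector $p$, define
\[
c^a_a(p)=\min\Big\{1,\ \frac{(\Lambda_\Gamma-1)\sum_{j\ne a}\nu(p_j)}{\nu(p_a)}\Big\},\qquad c^a_y(p)=1-\Lambda_\Gamma\ \ (y\ne a),\qquad V^a_y(p)=\frac{c_y^a(p)}{w(-\log p_y)} .
\]
We set $c_a^a=1$ if $p_a=0$, and we extend $1/w$ to $+\infty$ by its monotone limit.

\begin{lemma}\label{lem:dir}
The maps $c^a$ and $V^a$ are continuous on the closed simplex, with entries in $[1-\Lambda_\Gamma,1]$. They satisfy $\langle p,V^a(p)\rangle\le0$ and $c_a^a(p)\ge\one\{p_a\le q_\Gamma\}$.
\end{lemma}
\begin{proof}
Suppose that $p_a\le q_\Gamma$. Then $\sum_{j\ne a}p_j\ge1-q_\Gamma$. Since $\nu$ is increasing, $\sum_{j\ne a}\nu(p_j)\ge m_\Gamma$ and $\nu(p_a)\le\nu(q_\Gamma)=(\Lambda_\Gamma-1)m_\Gamma$. Hence $c_a^a(p)=1$. This also gives continuity at $p_a=0$, and continuity elsewhere is clear. The bounds on the entries follow from $c_a^a\ge0$ and $w\ge1$. Finally,
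\[
\langle p,V^a(p)\rangle=\nu(p_a)c_a^a(p)-(\Lambda_\Gamma-1)\sum_{j\ne a}\nu(p_j)\le0. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
The first inequality holds by definition. For the second, let $a(p)$ be the smallest index of a largest entry of $p$, and put $V(p)=V^{a(p)}(p)$. By Lemma~\ref{lem:dir}, for all positive $p$ and all $y$,
\[
w(-\log p_y)\,\langle e_y-p,V(p)\rangle\ \ge\ c_y^{a(p)}(p)\ \ge\ \one\{p_y\le q_\Gamma\}-\Lambda_\Gamma\one\{y\ne a(p)\}.
\]
Take $p=p(X')$ and $y=Y$. The left side has mean zero by \eqref{eq:stat}, and $Y\ne a(p)$ implies that $f$ errs at $(X',Y)$. Hence $\Prob(p_Y(X')\le q_\Gamma)\le\Lambda_\Gamma\Err_A(f)$. If $f$ errs anywhere in $B(X)$, then $L_f\ge\log2$. The attack then reaches a loss of at least $\log2-\Gamma$, which means $p_Y(X')\le q_\Gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:net}}
Take $\Gamma=0$ and write $\Lambda=\Lambda_0$. For (a), let $h=f$ and $k=0$. For (b), let $h$ be the given network. Let $\lambda$ be the Lipschitz constant of $\log w$. Since $w\ge1$ and $w'\le\lambda w$ almost everywhere, $1/w$ is $\lambda$-Lipschitz, and for $t,t+u\ge0$ we have
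\begin{equation}\label{eq:facts}
w(t)\le1+\lambda\varphi(t),\qquad \varphi(t+u)\le\varphi(t)+w(t)\big(u+|u|(e^{\lambda|u|}-1)\big).
\end{equation}
We use a step size $0<\tau\le\gamma/\Lambda$. All $O(\cdot)$ and $o(\cdot)$ terms in this proof refer to $\tau\to0$ and depend only on $K$ and $w$.

\emph{Step 1: a slightly larger network.} For an integer $n\ge1$, define the gates
\[
G_a(x)=\min\big\{1,\ n\,\big(h_a(x)-\max_{j\ne a}h_j(x)\big)_+\big\}.
\]
At most one gate is nonzero at each $x$. Put $c(x)=\sum_aG_a(x)c^a(p(x))$ and $V(x)=\sum_aG_a(x)V^a(p(x))$. Both have entries in $[1-\Lambda,1]$, and $\langle p(x),V(x)\rangle\le0$.

The gates and the clipped logits $\bar f_y=\max\{f_y-\max_jf_j,-D\}$ are computed exactly from the outputs of $h$ and $f$ by $O(K^2)$ ReLU units. The vector $\softmax(\bar f)$ is within $Ke^{-D}$ of $p$ in each entry. Choose $D$ so large that this substitution changes each $V^a$ by at most $\tau/2$ in the sup norm. The map $(G,\bar f)\mapsto\sum_aG_aV^a(\softmax(\bar f))$ is continuous on the compact set $[0,1]^K\times[-D,0]^K$. Every continuous function on a compact set is a uniform limit of ReLU networks \citep{leshno}. Hence a number $N=N(K,w,\tau)$ of extra units computes a map $\widetilde V$ with $\|\widetilde V-V\|_\infty\le\tau$ everywhere. This number does not depend on $n$. Thus $f'=f+\tau\widetilde V$ lies in $\mathcal N_{s+k+N}$.

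\emph{Step 2: the loss at one point.} The loss is $2$-Lipschitz in the sup norm of the logits. Moreover,
\[
\ell(f+\tau V,y)-\ell(f,y)=\log\sum_jp_je^{\tau V_j}-\tau V_y\le\tau\langle p,V\rangle+\tau^2\Lambda^2/8-\tau V_y
\]
by Hoeffding's lemma. Therefore, at every point $x'$, with $\ell=\ell(f(x'),y)$,
\begin{equation}\label{eq:point}
\ell(f'(x'),y)\le\ell-\tau\,\frac{c_y(x')}{w(\ell)}+O(\tau^2).
\end{equation}

\emph{Step 3: the maximum over the ball.} Fix an example $(x,y)$ and let $L=L_f(x,y)$. Call the example \emph{good} if $G_y=1$ at all its $\gamma$-maximizers, and \emph{bad} otherwise. Let $Z=\one\{L\ge\log2\}$ for good examples and $Z=1-\Lambda$ for bad ones. We claim that
\begin{equation}\label{eq:ball}
L_{f'}(x,y)\le L-\tau Z/w(L)+o(\tau).
\end{equation}
Consider $x'\in B(x)$ with loss $\ell$. If $\ell<L-\tau\Lambda$, the right side of \eqref{eq:point} is at most $L-\tau+O(\tau^2)$. This suffices because $Z/w(L)\le1$.

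Otherwise $x'$ is a $\gamma$-maximizer and $1/w(\ell)=1/w(L)+O(\tau)$. It remains to check that $c_y(x')\ge Z-o(1)$. This is immediate for a bad example. For a good one, $c_y(x')=c_y^y(p(x'))\ge0$. If also $L\ge\log2$, then $p_y(x')\le e^{\tau\Lambda}/2$, so $c_y^y(p(x'))\ge1-o(1)$ by Lemma~\ref{lem:dir} and uniform continuity. This proves \eqref{eq:ball}.

\emph{Step 4: averaging.} By \eqref{eq:facts} and \eqref{eq:ball}, $\varphi(L_{f'})\le\varphi(L)-\tau Z+w(L)\,o(\tau)$. We will take $\xi\le1$. Comparison with the zero network then gives $J(f)\le\varphi(\log K)+1$, so $\E\,w(L)\le1+\lambda(\varphi(\log K)+1)$. We can therefore fix $\tau=\tau(K,w,\gamma)$ such that
\[
J(f')\le J(f)-\tau\,\E Z+\tau\gamma/2 .
\]
This fixes $N$. Set $\xi=\tau\gamma/2$. The hypothesis gives $J(f')\ge J(f)-\xi$, so $\E Z\le\gamma$. Since $Z\ge\one\{L\ge\log2\}-\Lambda\one\{\text{bad}\}$, we obtain
\[
\Err(f)\le\Prob(L_f\ge\log2)\le\Lambda\,\Prob(\text{bad})+\gamma .
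\]
The set of $\gamma$-maximizers of an example is compact. So, as $n\to\infty$, the bad event decreases to the event that $h$ errs at some $\gamma$-maximizer. That event has probability $\Err_\gamma(f)$ if $h=f$, and at most $\Err(h)$ in general. This proves (a) and (b).

Finally, $J_s^*$ is nonincreasing in $s$ with values in $[0,\varphi(\log K)]$. Hence $\sum_{s\ge0}(J_s^*-J^*_{s+k+N})\le(k+N)\varphi(\log K)$, and at most $2(k+N)\varphi(\log K)/\xi$ terms exceed $\xi/2$. \qed

\section{Tightness and Optimal Weights}\label{app:lower}
\subsection{Proof of Theorem~\ref{thm:lower}}
After rescaling, $\epsilon=1/2$, so the balls are unit squares.

\emph{The model.} Start from $q_\Gamma$ and a minimizer in \eqref{eq:Lambda}, and perturb the minimizer so that all its entries are positive. Since $K\ge3$, each entry is then below $1-q_\Gamma\le q_\Gamma$. After a further small perturbation, we obtain a positive probability vector $(q,\pi_2,\dots,\pi_K)$ with $\max_j\pi_j<q<q_\Gamma$ and
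\[
1-\eta_1\le\frac1{\Lambda_\Gamma}+\frac\kappa2,\qquad\text{where }\ \eta=\frac{(\nu(q),\nu(\pi_2),\dots,\nu(\pi_K))}{\nu(q)+\sum_{j\ge2}\nu(\pi_j)} .
\]
If $\Lambda_\Gamma>2$, we also arrange that $\eta_1>1/2$. Since $\Gamma-\log q>\log2$, there is $S>1$ with $\log(1+S)<\Gamma-\log q$. Put $\alpha=\log(Sq/\pi_2)>0$, and choose $b>0$ so large that
\begin{equation}\label{eq:b}
\log(1+S+e^{-b}/q)<\Gamma-\log q,\qquad b\sum_{j\ge3}\pi_j>\alpha\pi_2 .
\end{equation}
Define
\[
f_1(x)=\log q,\qquad f_2(x)=\log\pi_2+\alpha x_1-(\alpha+b)x_2,\qquad f_j(x)=\log\pi_j-bx_1\quad(j\ge3).
\]
Write $\ell_y(x)=\log\sum_je^{f_j(x)-f_y(x)}$. The gradient of $\ell_2$ has signs $(-,+)$ everywhere. For $y\ge3$, the gradient of $\ell_y$ has signs $(+,-)$ everywhere. The loss $\ell_1$ is convex, $\partial_2\ell_1<0$, and $\partial_1\ell_1$ has the sign of
\[
\alpha\pi_2\,e^{(\alpha+b)(x_1-x_2)}-b\sum_{j\ge3}\pi_j .
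\]
By \eqref{eq:b} this is negative when $x_1\le x_2$. It is positive when $x_1-x_2\ge U$, for some $U>0$.

\emph{The distribution.} Take three sites $z_0=(0,0)$, $z_1=(U+3,0)$ and $z_2=(U+3,1)$. For each site $z$ and each class $y$ we place one example whose square has $z$ as a corner:
\begin{itemize}
\item for $y=2$, the square is $z+[0,1]\times[-1,0]$;
\item for $y\ge3$, and for $y=1$ at $z_1$ and $z_2$, the square is $z+[-1,0]\times[0,1]$;
\item for $y=1$ at $z_0$, the square is $[0,1]^2$. We call this the \emph{main example}.
\end{itemize}
The sites have total masses $1-\kappa'$, $\kappa'/2$ and $\kappa'/2$, where $0<\kappa'\le\kappa/2$. Within site $z$, class $y$ has mass proportional to $\nu(p_y(z))$. At $z_0$ these proportions are $\eta$.

\emph{The attack.} For every example other than the main one, the signs of the gradient are constant on the square and point to the site. So the site is the unique maximizer, and PGD ends there. For the main example, both partial derivatives are negative on the diagonal, so PGD ends at $z_0$. The maximum of $\ell_1$ on $[0,1]^2$ is attained at $z_0$ or at $(1,0)$, and $\ell_1(1,0)<\ell_1(z_0)+\Gamma$ by \eqref{eq:b}. Thus PGD is $\Gamma$-accurate. At each site, with $p=p(z)$,
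\begin{equation}\label{eq:site}
\sum_y\nu(p_y)\,w(-\log p_y)\,(e_y-p)=\sum_yp_y(e_y-p)=0,
\end{equation}
so $(f,A)$ is output-stationary.

\emph{The errors.} At $z_0$ the model strictly prefers class $1$. Hence $\Err_A(f)\le1-\eta_1+\kappa'\le1/\Lambda_\Gamma+\kappa$. The same bound holds for the true error of any model that is robust on the main example, such as a constant model that predicts class $1$. On the other hand, $f_2-f_1=\log S>0$ at $(1,0)$. So $f$ errs somewhere in the square of every example of site $z_0$, and $\Err(f)\ge1-\kappa'$.

Now let $\Gamma=0$.

(a) Since $\ell_1(1,0)<\ell_1(z_0)$, convexity and $\partial_2\ell_1<0$ make $z_0$ the unique maximizer for the main example. For small $\gamma$, all its $\gamma$-maximizers are close to $z_0$ and are classified correctly.

(b) For any model $h$, bound the adversarial loss of each example from below by the loss at its site. This bounds $J(h)$ below by a positive combination of the three quantities
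\[
\sum_y\nu(p_y(z))\,\varphi\big(\ell(h(z),y)\big),\qquad z\in\{z_0,z_1,z_2\},
\]
with equality for $h=f$. Each is convex in $h(z)$, and strictly convex modulo multiples of $\one$. By \eqref{eq:site} its gradient vanishes at $f(z)$. So $f$ minimizes $J$, and every minimizer has the same logit differences as $f$ at the three sites. The sites are not collinear, so they determine an affine model.

(c) Let $h$ minimize $\E L_h$. Let $q_y=\exp(-L_h)$, evaluated at the class-$y$ example of site $z_0$. These squares all contain $z_0$, so $\sum_yq_y\le1$. Comparison with the constant model $\log\eta$ gives
\[
\sum_y\eta_y\log\frac{\eta_y}{q_y}\le\frac{\kappa'}{1-\kappa'}\,\log\frac1{\min_y\eta_y}.
\]
Apply Pinsker's inequality after adding one atom that carries the mass $1-\sum_yq_y$. It shows that $q_1\ge\eta_1-O(\sqrt{\kappa'})$. We choose $\kappa'$ so small that this exceeds $1/2$. Then $h$ is robust on the main example, which proves the claim. \qed

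\subsection{Proof of Corollary~\ref{cor:opt}}
Every feasible vector in \eqref{eq:Lambda} has $p_j\le1-q_\Gamma\le q_\Gamma$. Since $w$ is nondecreasing, $\nu(p_j)\le p_j\,\nu(q_\Gamma)/q_\Gamma$. Hence $m_\Gamma\le(1-q_\Gamma)\nu(q_\Gamma)/q_\Gamma$, and $\Lambda_\Gamma\ge1/(1-q_\Gamma)=2/(2-e^\Gamma)$. Equality holds exactly when $w(-\log p_j)=w(-\log q_\Gamma)$ for every positive entry of every feasible vector. As $K\ge3$, every number in $(0,1-q_\Gamma]$ is such an entry. By monotonicity, the condition says that $w$ is constant on $[\log2-\Gamma,\infty)$.

For the clipped rule, $\varphi(t)=r(e^{t/r}-1)$ on $[0,\log2]$. Markov's inequality gives
\[
\Err(f)\le\frac{J(f)}{\varphi(\log2)}\le\frac{\varphi(\log2-\Delta)}{\varphi(\log2)}\le e^{-\Delta/r}. \qquad\qed
\]

\section{Analysis of the First-Order Law}\label{app:first}
\begin{assum}\label{ass:gen}
The components of $\psi$ are linearly independent in $L^2(\varrho)$. For all $a\ne b$, the vector $n_{ab}$ does not vanish on $S_{ab}$. At almost every point of $S_{ab}$ with respect to surface measure, no third class ties with $a$ and $b$, and the maximizer $\zeta_a$ is unique.
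\end{assum}
The last condition means $u_a\ne0$ for $\ell_2$ attacks. For $\ell_\infty$ attacks it means that no coordinate of $u_a$ vanishes.

\subsection{Proof of Theorem~\ref{thm:first}}
\emph{Step 1: the minimizer.} Normalize all heads, including $W^*$, by $\one^\top W=0$. Let $J_\epsilon(W)$ be the objective at radius $\epsilon$. It is convex in $W$. For $\epsilon=0$, the gradient of the conditional risk in the logits is $\sum_y\eta_y\,w(-\log p_y)(p-e_y)$. It vanishes when $\eta_y$ is proportional to $\nu(p_y)=p_y^{1/\beta}$. Hence $W_0=\beta W^*$ minimizes $J_0$.

The Hessian of $\varphi\circ\ell$ in the logits dominates $\operatorname{diag}(p)-pp^\top$, which is positive definite on $\one^\perp$. By compactness and the independence of the features, $J_0$ is strongly convex on the unit ball around $W_0$. On that ball, the function
\[
W\mapsto\varphi(\ell(W\psi(x'),y))-\varphi(\ell(W\psi(x),y))
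\]
has gradient $O(\epsilon)$, uniformly over $x$ in the support and $x'\in B(x)$. Taking maxima and expectations shows that $J_\epsilon-J_0$ is $O(\epsilon)$-Lipschitz there. So, for some constants $C_1,C_2>0$,
\[
J_\epsilon(W)-J_\epsilon(W_0)\ge C_1\|W-W_0\|^2-C_2\,\epsilon\|W-W_0\|
\]
on the ball. By convexity, for small $\epsilon$ minimizers exist and lie within $O(\epsilon)$ of $W_0$. Thus $f_\epsilon=\beta(g+\epsilon h_\epsilon)$, where $h_\epsilon$ is bounded in a finite-dimensional space of $C^1$ maps. It suffices to prove the expansions along any sequence $\epsilon\to0$ on which $h_\epsilon$ converges to some $h$.

\emph{Step 2: reduction to a boundary layer.} Fix a label $a$. Let $D_{ab}$ be the set of points in the support at which $b$ is the smallest maximizer of $g_j$ over $j\ne a$. Let $I_\epsilon(x)$ be the indicator of a true error, or the probability of a reported error, on the example $(x,a)$. Ties on the decision boundary have probability zero. So the error in question exceeds $R_0$ by
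\begin{equation}\label{eq:layer}
\sum_{a\ne b}\int_{D_{ab}}\varrho\,\eta_a\,\big(I_\epsilon-\one\{g_a\le g_b\}\big)\,dx .
\end{equation}
For a large constant $C$, the integrand vanishes unless $|g_a-g_b|\le C\epsilon$. By compactness, this layer of $D_{ab}$ eventually lies in any given neighborhood of $S_{ab}$. Cover $S_{ab}$ by finitely many $C^1$ charts in which $g_a-g_b$ is one coordinate, and use a partition of unity. In each chart write $g_a-g_b=\epsilon t$ with $|t|\le C$. When $t$ and the other coordinates are fixed, $x$ tends to a point $x_0$ with $g_a(x_0)=g_b(x_0)$. The volume element divided by $\epsilon$ tends to $dt$ times surface measure divided by $\|n_{ab}\|_2$.

\emph{Step 3: the pointwise limit.} If $x_0\notin S_{ab}$, then eventually $x\notin D_{ab}$. Points with $\varrho(x_0)=0$ contribute nothing in the limit. At almost every remaining $x_0$, only $a$ and $b$ are tied, and eventually $x\in D_{ab}$. Uniformly over $\|\delta\|\le\epsilon$,
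\begin{align*}
\ell(f_\epsilon(x+\delta),a)-\ell(f_\epsilon(x),a)&=-\beta\langle u_a(x_0),\delta\rangle+o(\epsilon),\\
\beta^{-1}\big(f_{\epsilon,a}-\max_{j\ne a}f_{\epsilon,j}\big)(x+\delta)&=\epsilon t+\epsilon(h_a-h_b)(x_0)+\langle n_{ab}(x_0),\delta\rangle+o(\epsilon).
\end{align*}
By the first line and the uniqueness of $\zeta_a$, every exact attack satisfies $\delta/\epsilon\to-\zeta_a(x_0)$. By the second line, for all but one value of $t$,
\[
I_\epsilon(x)\to\one\{t<T-(h_a-h_b)(x_0)\},
\]
where $T=\|n_{ab}\|_*$ for the true error and $T=\langle n_{ab},\zeta_a\rangle$ for the reported error. Dominated convergence and integration in $t$ show that \eqref{eq:layer}, divided by $\epsilon$, tends to
\[
\sum_{a\ne b}\int\big(T-(h_a-h_b)\big)\,d\omega_{ab}.
\]
On $S_{ab}$ we have $\eta_a=\eta_b$, so $\omega_{ab}=\omega_{ba}$ and the terms in $h$ cancel. What remains is $P$ for the true error and $P_r$ for the reported error. \qed

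\subsection{Proof of Proposition~\ref{prop:mono}}
We compare the integrands at a point of $S_{ab}$ with no third tie. Note that $\beta$ increases with $r$.

(a) The vector $u_a$ is a positive multiple of $n_{ab}$, so $\langle n_{ab},\zeta_a\rangle=\|n_{ab}\|_*$.

(b) Let $j$ be the third class. Then $u_a$ is a positive multiple of $n_{ab}+t\,n_{aj}$, where $t=e^{-\beta(g_b-g_j)}$ strictly decreases with $r$. Let $\zeta$ and $\zeta'$ be the maximizers for two values $0<t<t'$. Then
\[
\langle n_{ab}+t\,n_{aj},\zeta-\zeta'\rangle\ge0,\qquad\langle n_{ab}+t'n_{aj},\zeta'-\zeta\rangle\ge0 .
\]
Multiply the first inequality by $t'$, multiply the second by $t$, and add. This gives $(t'-t)\langle n_{ab},\zeta-\zeta'\rangle\ge0$, which is the claimed monotonicity. For the $\ell_2$ norm, $\langle n_{ab},\zeta\rangle$ equals $\|n_{ab}\|_2$ times the cosine of the angle between $n_{ab}$ and $n_{ab}+t\,n_{aj}$. This angle strictly increases with $t$ when $n_{ab}$ and $n_{aj}$ are linearly independent.

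(c) Let $\pi$ be the probability vector on $\{j:j\ne a\}$ proportional to $e^{\beta g_j}$. Its largest entry is $\pi_b$. Equidistance gives $\|n_{aj}\|_2=\|n_{ab}\|_2$ and $\langle n_{ai},n_{aj}\rangle=\frac12\|n_{ab}\|_2^2$ for distinct $i,j\ne a$. Therefore
\[
\frac{\langle n_{ab},\zeta_a\rangle}{\|n_{ab}\|_2}=\frac{1+\pi_b}{\sqrt{2(1+\|\pi\|_2^2)}} .
\]
Let $\bar g=\sum_j\pi_jg_j$. The derivative of $\pi_j$ in $\beta$ is $\pi_j(g_j-\bar g)$. So the derivative of the right side has the sign of
\[
\pi_b(g_b-\bar g)(1+\|\pi\|_2^2)-(1+\pi_b)\sum_j\pi_j^2(g_j-\bar g)\ \ge\ (g_b-\bar g)(\pi_b-\|\pi\|_2^2)\ \ge\ 0 .
\]
Here we used $g_j\le g_b$ and $\|\pi\|_2^2\le\pi_b$. As $r\to0$, the vector $\pi$ becomes uniform and the ratio tends to $c_K$. Dominated convergence completes the proof. \qed

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}
\emph{The minimizer.} Consider affine models modulo the addition of a common function to all logits. The objective $J$ is finite and convex. Every nonzero model strictly misclassifies a set of positive probability. So $J$ tends to infinity along every ray from zero, and a minimizer exists. Two distinct models have equal probabilities only on a proper affine subspace, and with positive probability $B(X)$ avoids this subspace. On that event, the adversarial loss of their midpoint is strictly below the average of their adversarial losses. Hence the minimizer is unique.

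Permuting labels and coordinates together preserves $J$. By uniqueness, $f_r(x)=\theta_rx$ for a scalar $\theta_r$. Write $\bar x$ for the mean of the coordinates of $x$. Then
\begin{equation}\label{eq:lin}
\ell(\theta x,y)\ge\log K+\theta(\bar x-x_y)
\end{equation}
by Jensen's inequality, and the two sides differ by $O(\theta^2\|x\|_2^2)$. So the right derivative of $J$ at $\theta=0$ is
\[
w(\log K)\big(-\mu(1-1/K)+\epsilon\sqrt{1-1/K}\big),
\]
which is negative because $\mu>\sqrt2\,\epsilon$. Thus $\theta_r>0$, and $f_r$ predicts the nearest mean. A perturbation of length $\epsilon$ can lower a difference $x_y-x_j$ by $\sqrt2\,\epsilon$ and no more. Hence $\Err(f_r)=R(\epsilon)$.

\emph{Small $r$.} Comparison with $\theta=0$ gives $\E\exp(L_{f_r}/r)\le K^{1/r}$. By \eqref{eq:lin}, $\E\exp\big((\theta_r/r)(\bar X-X_Y)\big)\le1$. The variable $\bar X-X_Y$ is Gaussian with mean $-\mu(1-1/K)$ and variance $\sigma^2(1-1/K)$. It follows that $\theta_r\le2\mu r/\sigma^2$, which tends to zero with $r$. By the expansion in \eqref{eq:lin}, every exact attack converges pointwise to the perturbation
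\[
\delta=-\epsilon\,\frac{e_y-\one/K}{\sqrt{1-1/K}} .
\]
This lowers each difference $x_y-x_j$ by $\epsilon\sqrt{K/(K-1)}=\sqrt2\,c_K\epsilon$. The variable $X_Y-\max_{j\ne Y}X_j$ has no atoms, so $\Err_A(f_r)\to R(c_K\epsilon)$.

\emph{Uniform weights.} As $\sigma\to0$, the function $\theta\mapsto J(\theta x)$ converges pointwise to its value for noiseless data. That limit is strictly decreasing on $\theta\ge0$, because $\mu>\sqrt2\,\epsilon$. By convexity, $\theta_\infty\to\infty$. An exact attack maximizes $\sum_{j\ne y}\exp(-\theta_\infty(x'_y-x'_j))$. So it brings $x'_y-\max_{j\ne y}x'_j$ within $\log(K-1)/\theta_\infty$ of its minimum over the ball. Therefore
\[
\Err_A(f_\infty)\ge R\Big(\epsilon-\frac{\log(K-1)}{\sqrt2\,\theta_\infty}\Big),
\]
which is at least $R(t)$ once $\sigma$ is small enough. \qed

\end{document}
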